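\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\operatorname{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{A note on shrinkage near zero in the multiplicative gamma process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the multiplicative gamma process, the mass that the column variances place on small neighborhoods of zero grows with the column index, whatever the hyperparameters. This note proves this result of Durante (2017) in a few lines, by doubling all the gamma factors at once. The proof also gives an explicit bound.
\end{abstract}

\begin{keyword}
Change of scale \sep Multiplicative gamma process \sep Shrinkage prior \sep Stochastic order.
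\end{keyword}

\end{frontmatter}

\section{Introduction}

When the number of terms in a factorization is unknown, a common Bayesian strategy is to include too many and let the prior suppress the later ones. The multiplicative gamma process \citep{bha_2011} and the cumulative shrinkage process \citep{leg_2020} are two priors built for this purpose. Their use rests on the idea that later terms are more likely to be negligible, so it matters in which sense this is true.

For the multiplicative gamma process, the question was studied by \citet{dur_2017}. He showed that the column variances need not be stochastically ordered. His main result, Lemma 2 of that paper, is that the desired order nevertheless holds on sufficiently small neighborhoods of zero, for all values of the hyperparameters.

This note gives a short proof of that result, stated in a stronger form as Theorem~\ref{main}. The proof needs only the form of the gamma density and the inequality between arithmetic and geometric means. It involves no Bessel functions, asymptotic expansions, induction or case distinctions, and it uses no other result of this note. For completeness, the other two results of \citet{dur_2017} are recovered in Proposition~\ref{support} and Lemma~\ref{order}.

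\section{The multiplicative gamma process and earlier arguments}
\label{sec:prior}

In the factor model of \citet{bha_2011}, the loadings in column $h$ share a precision factor $\tau_h$, or equivalently a variance factor $\theta_h$. These are defined by
\begin{equation}
\tau_h=\delta_1\cdots\delta_h,\qquad \theta_h=1/\tau_h,\qquad
\delta_1\sim\mbox{Ga}(a_1,1),\qquad \delta_l\sim\mbox{Ga}(a_2,1)\quad (l\geq2),
\label{prior}
\end{equation}
where $a_1,a_2>0$, the $\delta_l$ are independent, and $\mbox{Ga}(a,1)$ has density $x^{a-1}e^{-x}/\Gamma(a)$ on $(0,+\infty)$. A small $\theta_h$ makes column $h$ negligible. Shrinkage is therefore measured by
\[
F_h(\theta)=\pr\{\theta_h\in(0,\theta]\}=\pr(\delta_1\cdots\delta_h\geq1/\theta),
\]
which is positive for every $\theta>0$. The statement to be proved is that $\lim_{\theta\to0^+}F_{h+1}(\theta)/F_h(\theta)\geq1$ for all $a_1,a_2>0$ and $h\geq1$.

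\citet{dur_2017} treats $h=1$ and $h\geq2$ separately. In the second case he conditions on $\theta_{h-1}$, writes the conditional density of $\theta_{h+1}$ in terms of a modified Bessel function, applies the large-argument asymptotics of that function, and averages over $\theta_{h-1}$. The last step calls for an additional estimate: the ratio of conditional densities is a function of $\theta_{h-1}/\theta$, so its divergence is not uniform in $\theta_{h-1}$.

The literature on tails of products offers two further routes, and both show that the limit is infinite. One is to iterate the exact tail asymptotics for a product of two Weibull-type variables, due to \citet{are_2011}; see \citet{has_2014} for an extension, proved by Laplace's method, and for the gamma example. The other is through rapid variation, meaning that $\pr(X>sx)/\pr(X>x)\to0$ as $x\to+\infty$ for each $s>1$ \citep[see, e.g.,][]{tan_2004}. Here one checks that gamma tails vary rapidly, proves that independent products inherit the property, applies induction to reach $\tau_h$, and finally restricts $\delta_{h+1}$ to be large. The proof below keeps this last, standard step and replaces everything before it by one change of scale.

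The simplification comes from working with the joint density of the factors, which is elementary, instead of the law of their product. The same viewpoint gives the support property in Proposition 1 of \citet{dur_2017}.

\begin{prop}
\label{support}
For each $k\geq1$, the vector $(\theta_1,\ldots,\theta_k)$ falls in any nonempty open subset of $(0,+\infty)^k$ with positive probability.
\end{prop}

\begin{pf}
The map $(\delta_1,\ldots,\delta_k)\mapsto(\theta_1,\ldots,\theta_k)$ from $(0,+\infty)^k$ to itself is continuous. It is also onto, as seen by taking $\delta_h=\theta_{h-1}/\theta_h$ with $\theta_0=1$. Hence a nonempty open set has a nonempty open preimage, on which the joint density of the factors is positive. \qed
\end{pf}

\section{Stochastic order and shrinkage near zero}

Write $\theta_h\succeq\theta_{h+1}$ if $F_{h+1}(\theta)\geq F_h(\theta)$ for all $\theta>0$. Lemma~\ref{order} identifies when this global order holds, and so explains why a result for all hyperparameters must be local. Its case $h=1$ is an instance of \citet[Example 4]{yu_2009}. The proof combines the moment argument of \citet{dur_2017} with the convexity argument of \citet{whi_1985} and \citet{yu_2009}.

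\begin{lem}
\label{order}
For each $h\geq1$, the order $\theta_h\succeq\theta_{h+1}$ holds if and only if
\begin{equation}
a_2>a_1\quad\mbox{and}\quad\Gamma(a_2-a_1)\leq\Gamma(a_2).
\label{cond}
\end{equation}
In particular, it fails for the infinitely many priors with $a_1\geq a_2>1$.
\end{lem}

\begin{pf}
For $0<m<\min(a_1,a_2)$, the moment $\E(\theta_h^m)$ is finite and positive, and $\E(\theta_{h+1}^m)=\E(\theta_h^m)\Gamma(a_2-m)/\Gamma(a_2)$. The order thus forces $\Gamma(a_2-m)\leq\Gamma(a_2)$. Letting $m$ increase to $\min(a_1,a_2)$ gives \eqref{cond}, because $\Gamma$ is continuous on $(0,+\infty)$ and diverges at zero.

Conversely, assume \eqref{cond}. The ratio of the density of $\tau_2$ to that of $\tau_1$ is $r(t)=\E\{\delta_2^{-a_1}e^{(1-1/\delta_2)t}\}$. This function is finite and convex on $[0,+\infty)$, with $r(0)=\Gamma(a_2-a_1)/\Gamma(a_2)\leq1$. Fix $t>0$. If $r(t)\leq1$ then $r\leq1$ on $[0,t]$, and if $r(t)>1$ then $r>1$ on $[t,+\infty)$. Either way, $\pr(\tau_2\geq t)\geq\pr(\tau_1\geq t)$. This order is preserved when $\tau_1$ and $\tau_2$ are multiplied by an independent product of $h-1$ independent $\mbox{Ga}(a_2,1)$ variables, which produces the laws of $\tau_h$ and $\tau_{h+1}$. \qed
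\end{pf}

Near zero, no condition on the hyperparameters is needed. The reason is that, with a probability not depending on $\theta$, the new factor $\delta_{h+1}$ is large enough to double each of the previous $h$ factors, and doubling them all makes a very large product far more likely.

\begin{thm}
\label{main}
Let $a_1,a_2>0$ and $h\geq1$. Set $A_h=a_1+(h-1)a_2$ and $c_h=2^{-A_h}\pr(\delta_{h+1}\geq2^h)>0$. Then, for every $\theta>0$,
\begin{equation}
\frac{\pr\{\theta_{h+1}\in(0,\theta]\}}{\pr\{\theta_h\in(0,\theta]\}}\geq c_h\exp\left(\frac{h}{2}\,\theta^{-1/h}\right).
\label{bound}
\end{equation}
In particular, the ratio tends to $+\infty$ as $\theta\to0^+$.
\end{thm}

\begin{pf}
The vector $\delta=(\delta_1,\ldots,\delta_h)$ has density $g(x)\propto x_1^{a_1-1}(x_2\cdots x_h)^{a_2-1}e^{-(x_1+\cdots+x_h)}$ on $(0,+\infty)^h$. Hence $2\delta$ has density
\begin{equation}
2^{-h}g(x/2)=2^{-A_h}e^{(x_1+\cdots+x_h)/2}g(x).
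\label{scale}
\end{equation}
On the set $B=\{x\in(0,+\infty)^h: x_1\cdots x_h\geq1/\theta\}$, the inequality between arithmetic and geometric means gives $x_1+\cdots+x_h\geq h\theta^{-1/h}$. Moreover, if $\delta_{h+1}\geq2^h$ and $2\delta\in B$, then $\tau_{h+1}\geq2^h\tau_h\geq1/\theta$. Using independence, and then integrating \eqref{scale} over $B$,
\[
F_{h+1}(\theta)\geq\pr(\delta_{h+1}\geq2^h)\pr(2\delta\in B)\geq c_h\exp\left(\frac{h}{2}\,\theta^{-1/h}\right)\pr(\delta\in B).
\]
Since $\pr(\delta\in B)=F_h(\theta)$, this is \eqref{bound}. \qed
\end{pf}

It follows that, for every truncation level $k$, the chain $F_1(\theta)<\cdots<F_k(\theta)$ holds for all sufficiently small $\theta$. Two refinements come from replacing $2$ by a general $s>1$, for which $s\delta$ has density $s^{-A_h}e^{(1-1/s)(x_1+\cdots+x_h)}g(x)$.

\begin{rmk}
The power of $\theta$ in \eqref{bound} is exact. Indeed, the same proof gives the first inequality in
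\[
s^{-A_h}\pr(\delta_{h+1}\geq s^h)\,e^{(1-1/s)h\theta^{-1/h}}
\leq\frac{F_{h+1}(\theta)}{F_h(\theta)}
\leq\frac{1}{\prod_{l=1}^h\pr(\delta_l\geq\theta^{-1/h})}.
\]
The second holds because $F_{h+1}(\theta)\leq1$ and the product on the right is at most $F_h(\theta)$. Now $t^{-1}\log\pr(\delta_l\geq t)\to-1$ as $t\to+\infty$. Taking logarithms, and letting first $\theta\to0^+$ and then $s\to+\infty$, shows that $\theta^{1/h}\log\{F_{h+1}(\theta)/F_h(\theta)\}\to h$.
\end{rmk}

\begin{rmk}
The comparison of densities, an intermediate step in \citet{dur_2017}, also follows. Put $S=\delta_{h+1}^{1/h}$, so that $\tau_{h+1}$ is the product of the coordinates of $S\delta$. For a Borel set $D\subseteq(0,\theta]$, replace $B$ by its subset $\{x:1/(x_1\cdots x_h)\in D\}$. Conditioning on $S=s$ and keeping only $s\geq2$ gives
\[
\pr(\theta_{h+1}\in D)\geq\E\{S^{-A_h}1(S\geq2)\}\exp\left(\frac{h}{2}\,\theta^{-1/h}\right)\pr(\theta_h\in D).
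\]
The densities of $\theta_{h+1}$ and $\theta_h$ therefore satisfy the same inequality almost everywhere on $(0,\theta]$.
\end{rmk}

\section{Comparison with numerical results}

Table 2 of \citet{dur_2017} reports Monte Carlo approximations to the range of $\theta$ on which $F_{h+1}(\theta)\geq F_h(\theta)$, for six choices of $(a_1,a_2)$. For $(1,2)$, $(1,3)$ and $(2,3)$, the reported ranges extend beyond $100$. These three pairs satisfy \eqref{cond}, so the inequality holds for all $\theta$ and $h$.

The pairs $(1,1)$, $(2,1)$ and $(2,2)$ violate \eqref{cond}, but \eqref{bound} still guarantees the inequality whenever
\[
0<\theta\leq\left\{\frac{h}{2\log(1/c_h)}\right\}^h.
\]
For $h=1$, the constants $c_1$ are $e^{-2}/2$, $e^{-2}/4$ and $3e^{-2}/4$. The resulting endpoints, rounded down, are $0.18$, $0.14$ and $0.21$, against the Monte Carlo values $0.52$, $0.33$ and $1.79$. The explicit intervals are thus conservative, but they require no simulation.

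\section{Discussion}

Increasing shrinkage near zero in the multiplicative gamma process follows from the behavior of the joint gamma density under a change of scale. The proof of Theorem~\ref{main} applies unchanged when every factor has its own shape parameter, with $A_h$ the sum of the first $h$ shapes. Of the new factor $\delta_{h+1}$, it uses only that it is positive, independent of the others and unbounded. This explains why the local property holds for all $a_1$ and $a_2$, and why it cannot by itself guide their choice. When order on the whole positive half-line is wanted, the condition to check is \eqref{cond}.

\begin{thebibliography}{8}

\bibitem[Arendarczyk and D\c{e}bicki(2011)]{are_2011}
Arendarczyk, M., D\c{e}bicki, K., 2011. Asymptotics of supremum distribution of a Gaussian process over a Weibullian time. Bernoulli 17, 194--210.

\bibitem[Bhattacharya and Dunson(2011)]{bha_2011}
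Bhattacharya, A., Dunson, D.B., 2011. Sparse Bayesian infinite factor models. Biometrika 98, 291--306.

\bibitem[Durante(2017)]{dur_2017}
Durante, D., 2017. A note on the multiplicative gamma process. Statistics and Probability Letters 122, 198--204. Numbering refers to arXiv:1610.03408.

\bibitem[Hashorva and Weng(2014)]{has_2014}
Hashorva, E., Weng, Z., 2014. Tail asymptotic of Weibull-type risks. arXiv:1405.2455.

\bibitem[Legramanti et~al.(2020)]{leg_2020}
Legramanti, S., Durante, D., Dunson, D.B., 2020. Bayesian cumulative shrinkage for infinite factorizations. Biometrika 107, 745--752.

\bibitem[Tang and Tsitsiashvili(2004)]{tan_2004}
Tang, Q., Tsitsiashvili, G., 2004. Finite- and infinite-time ruin probabilities in the presence of stochastic returns on investments. Advances in Applied Probability 36, 1278--1299.

\bibitem[Whitt(1985)]{whi_1985}
Whitt, W., 1985. Uniform conditional variability ordering of probability distributions. Journal of Applied Probability 22, 619--633.

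\bibitem[Yu(2009)]{yu_2009}
Yu, Y., 2009. Stochastic ordering of exponential family distributions and their mixtures. Journal of Applied Probability 46, 244--254. Numbering refers to arXiv:0909.4570.

\end{thebibliography}

\end{document}
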